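# A Critical Density for Sparse Reconstruction of Hardy Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hyperbolically separated sequences of normalized Szegő kernels in $H^2(\mathbb D)$ allow compressed sensing at the optimal rate. Basis pursuit over the first $N$ kernels recovers all $s$-sparse coefficient vectors from $O(s\log(eN/s))$ complex Gaussian measurements, uniformly in $s$ and $N$, if and only if the upper Seip density of the parameters is less than $1/2$. At density $1/2$, at least $s^{2-\varepsilon}\log N$ measurements are needed for infinitely many $s$ and all sufficiently large $N$. An explicit lattice shows that the exponent $2$ is sharp. Above $1/2$, there is a fixed sparsity for which $O(\log N)$ measurements do not suffice, and on explicit lattices $(1-o(1))N$ are needed. The density is also the decay exponent of the least singular value of $s$ kernels. An application to time-frequency distributions is given.

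*Keywords:* Hardy space; Szegő kernel; basis pursuit; Seip density; singular value; time-frequency distribution.

AMS Subject Classification: 30H10, 30E05, 41A20, 94A12

## 1. Introduction

Sparse approximation seeks to express a signal through a few atoms of a dictionary, that is, of a complete family of unit vectors in a Hilbert space. The atoms may be selected greedily, as in matching pursuit [12], or by minimizing the $\ell^1$ norm of the coefficients, as in basis pursuit (BP) [4]. Compressed sensing [3, 6] shows that the signal need not be observed in full. For $N$ orthonormal atoms, BP finds every $s$-sparse coefficient vector from $O(s\log(eN/s))$ random measurements.

For analytic signals the natural atoms are the normalized Szegő kernels
$$d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D,$$
which underlie adaptive Fourier decomposition [16]. Write $\mathcal Dx=\sum x_ad_a$, with $a$ running over parameters $a_1,\dots,a_N$. Qian, Li and Mai [15] proposed, for sampled signals, to solve
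$$\min\|u\|_1\quad\text{subject to}\quad \Phi\mathcal Du=\Phi\mathcal Dx,\tag{1.1}$$
where $\Phi$ is Gaussian. They computed the leading singular values of $\mathcal D$ for a polar grid and used them to estimate the number of rows of $\Phi$. They also observed that the outcome depends strongly on where the parameters lie. This leaves two questions: for which parameters does (1.1) work, and how many rows does it need?

The general theory does not answer them. Restricted eigenvalue bounds [17] give the optimal rate when sparse subfamilies are uniformly well conditioned. A family of Szegő kernels with this property at all orders satisfies Carleson's condition [8], and so is never complete. Compatibility constants [21] and Gaussian widths [13] are more flexible, but must be estimated for the dictionary at hand. For single-pole atoms, consistency of atomic norm regularization is proved in [20]. Super-resolution theorems [2, 14] give exact recovery when the separation of the support is large enough. For Fourier atoms, sparse recovery was linked to Beurling densities in [5].

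We answer both questions for sequences $\Lambda=(a_j)$ that are hyperbolically separated, with any positive separation constant. Let $\tau$ be the upper Seip density of $\Lambda$. Let $m(N,s)$ be the least number of complex Gaussian rows for which, with probability at least $1/2$, problem (1.1) recovers all $s$-sparse vectors.

- If $\tau<1/2$, then $m(N,s)\asymp s\log(eN/s)$ for $2\le s\le N$, and the recovery is stable.
- If $\tau=1/2$ and $\varepsilon>0$, there are infinitely many $s$ such that $m(N,s)\ge s^{2-\varepsilon}\log N$ for all large $N$.
- If $\tau>1/2$, then $m(N,s_0)/\log N\to\infty$ for some fixed $s_0$.

The iterated square roots of a number $\gamma\in(0,1)$ give complete dictionaries of all three kinds. They need the order $s\log(eN/s)$ of rows if $\gamma>1/\sqrt2$. As $N\to\infty$, they need $s^{2+o(1)}\log N$ rows if $\gamma=1/\sqrt2$, and $(1-o(1))N$ rows at a fixed sparsity if $\gamma<1/\sqrt2$.

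The positive result rests on Seip's interpolation theorem [19]. The negative results come from a series of kernels that sums to zero and whose coefficients decay at the exact rate allowed by the density. Its construction combines a subadditivity estimate with Beurling's method of compactwise limits, as used in [18, 19]. The upper bound at the critical density uses a monotonicity property of level sets, closely related to one of Kulikov [11].

Section 2 collects notation and lemmas, and Sec. 3 proves the main results. The square-root lattices are treated in Sec. 4, and time-frequency distributions in Sec. 5.

## 2. Preliminaries and Notations

The norm of $H^2(\mathbb D)$ is written $\|\cdot\|$, and $dA$ is area measure. Put
$$y_z=1-|z|^2,\qquad \rho(z,b)=\left|\frac{z-b}{1-\bar bz}\right|,\qquad d\nu=\frac{dA}{\pi y_z^2}.$$
Then $\langle p,d_b\rangle=\sqrt{y_b}\,p(b)$, and
$$\kappa(z,b):=|\langle d_z,d_b\rangle|^2=\frac{y_zy_b}{|1-\bar bz|^2}=1-\rho(z,b)^2 .$$
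The mean of $|1-\bar bz|^{-2}$ over the circle $y_z=y$ is $(y+y_b-yy_b)^{-1}\le1/\max(y,y_b)$. Consequently
$$\int_{\mathbb D}\frac{y_b^{1/2}y_z^{3/2}}{|1-\bar bz|^2}\,d\nu(z)\le4.\tag{2.1}$$

Throughout, $\Lambda=(a_j)_{j\ge1}$ is **separated**, meaning that $\inf_{i\ne j}\rho(a_i,a_j)>0$. Constants $c,C>0$ may depend on $\Lambda$. A *copy* of $\Lambda$ is its image under an automorphism $\varphi$ of $\mathbb D$. The unitary map $f\mapsto(f\circ\varphi)\sqrt{\varphi'}$ takes $d_{\varphi(a)}$ to a unimodular multiple of $d_a$.

Say that $b$ has *level* $j$ if $2^{-j-1}<y_b\le2^{-j}$. Let $\Gamma$ be a set at least as well separated as $\Lambda$. The disks of radius $cy_b$ about its points are disjoint, so
$$\#\{b\in\Gamma\text{ of level }j:\ |1-\bar bz|\le \ell\}\le C2^j\ell.\tag{2.2}$$
Thus level $j$ has at most $C2^j$ points, and it contributes at most $C$ to $\sum_b\kappa(z,b)$. Moving $z$ to the origin gives, for $T\ge1$,
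$$\#\{b\in\Gamma:\kappa(z,b)\ge1/T\}\le CT,\qquad \sum_{\kappa(z,b)<1/T}\kappa(z,b)^2\le C/T.\tag{2.3}$$
When $\rho$ is bounded below, $\log(1/\rho)=\kappa/2+O(\kappa^2)$. Hence, for finite $A\subset\Gamma$ and $a\in A$,
$$\prod_{b\in A\setminus\{a\}}\rho(a,b)\asymp\exp\Big(-\frac12\sum_{b\in A}\kappa(a,b)\Big).\tag{2.4}$$
The sub-mean value inequality on the disjoint disks gives $\sum y_b|p(b)|^2\le C\|p\|^2$, the sum being over one level. By duality,
$$\|\mathcal Dx\|\le C\|x\|_2\quad\text{if $x$ is supported on one level of }\Gamma.\tag{2.5}$$

Define
$$V(T)=\sup_{z\in\mathbb D}\ \sum_{b\in\Lambda,\ \kappa(z,b)\ge1/T}\kappa(z,b),\qquad \tau=\limsup_{T\to\infty}\frac{V(T)}{2\log T}.$$
Counting by levels gives $V(T)\le C\log(2T)$. By (2.3), $\tau$ equals Seip's upper density
$$\limsup_{r\to1}\ \sup_z\ \frac{\sum_{1/2<\rho(z,b)<r}\log(1/\rho(z,b))}{\log(1/(1-r))}.$$
For a copy $\Gamma$ of $\Lambda$, put
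$$v_T(z)=\sum_{b\in\Gamma,\ y_b\ge1/T}\kappa(z,b).$$
Then $V(T)$ is the supremum of $v_T(0)$ over all copies. The function $v_T$ is superharmonic, since each $\rho(\cdot,b)^2$ is subharmonic.

**Lemma 2.1.** *Let $1\le t\le T$. On the circle $y_z=1/t$,*
$$\max v_T\le V(T/t)+C,\qquad \operatorname{mean}v_T\ge v_T(0)-v_t(0)-C.\tag{2.6}$$
*Moreover, $V(T)\ge2\tau\log T-C$ for all $T\ge1$.*

**Proof.** Let $y_z=1/t$. The terms of $v_T(z)$ with $\kappa(z,b)\ge t/T$ sum to at most $V(T/t)$. Group the other terms according to $2^{k-1}y_z\le|1-\bar bz|<2^ky_z$, where $k\ge0$. In group $k$ we have $1/T\le y_b<4^k/T$, so at most $2k+1$ levels occur. By (2.2), each contributes at most $C2^{-k}$. Summing over $k$ proves the first inequality.

The mean of $\kappa(\cdot,b)$ on the circle is at least $y_b/(1+ty_b)\ge y_b-ty_b^2$. Sum this over $1/T\le y_b<1/t$ and use (2.3) to obtain the second inequality.

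Together they give $V(T)\le V(t)+V(T/t)+C$. So $V+C$ is a subadditive function of $\log T$, and Fekete's lemma yields $2\tau=\inf_{T>1}(V(T)+C)/\log T$. □

We quote two interpolation theorems.

**Lemma 2.2.** (i) *Let $q>2$ and $\tau<1/2-1/q$. For each $w\in\ell^q(\Lambda)$ there is an analytic function $p$ with $\sqrt{y_a}\,p(a)=w_a$ on $\Lambda$ and $\|\sqrt{y_z}\,p\|_{L^q(\nu)}\le C_q\|w\|_q$.*

(ii) *Let $A\subset\mathbb D$ be finite, and put $\delta_A=\min_{a\in A}\prod_{b\in A\setminus\{a\}}\rho(a,b)$. If $x$ is supported on $A$, then*
$$\|x\|_2\le C\delta_A^{-1}\log(e/\delta_A)\,\|\mathcal Dx\|.$$

**Proof.** By Seip's theorem ([19]; [9, Chap. 5]), a separated sequence is interpolating for the weighted Bergman space $A^q_\alpha$, $\alpha>-1$, exactly when $\tau<(\alpha+1)/q$. Part (i) is the case $\alpha=q/2-2$.

By Carleson's theorem [8, Theorem VII.1.1], any signs on $A$ are interpolated by some $\phi$ with $\|\phi\|_{H^\infty}\le C\delta_A^{-1}\log(e/\delta_A)$. Apply the adjoint of multiplication by $\phi$ to $\mathcal Dx$, and average the squared norm over all signs. This gives (ii). □

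Our measurements are
$$\Phi f=m^{-1/2}\Big(\sum_n\xi_{kn}\hat f(n)\Big)_{k=1}^m,$$
where the $\xi_{kn}$ are independent standard complex Gaussian variables. On a finite-dimensional subspace, $\Phi$ is a Gaussian matrix in every orthonormal basis.

For finite $A\subset\Lambda$, let $m(A,s)$ be the least $m$ such that, with probability at least $1/2$, every $s$-sparse $x\in\mathbb C^A$ is the unique solution of (1.1) in $\mathbb C^A$. Adding rows preserves success, and $m(A,s)\le|A|$ by linear independence. Put $m(N,s)=m(\{a_1,\dots,a_N\},s)$. We write $x_S$ for the restriction of $x$ to $S$, and $E_s(x)=\min_{|S|\le s}\|x_{S^c}\|_1$.

The next two lemmas adapt standard arguments; compare [7, 17, 21] for the first and [22] for the second.

**Lemma 2.3.** *Let $\mathcal D$ be the synthesis operator of $N$ unit vectors. Suppose that $0\le\vartheta<1/2$, $L\ge1$, and*
$$\|x_S\|_1\le\vartheta\|x\|_1+L\|\mathcal Dx\|\quad\text{for all $x$ and all }|S|\le s.\tag{2.7}$$
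*If $m\ge C_\vartheta L^2\log(e+N/L^2)$, the following holds with probability at least $1-e^{-m/200}$. For all $x$ and all noise vectors $\mathbf e$ with $\|\mathbf e\|_2\le\eta$, every minimizer $\hat x$ of $\|u\|_1$ subject to $\|\Phi\mathcal D(u-x)-\mathbf e\|_2\le\eta$ satisfies*
$$\|\hat x-x\|_1+L\|\mathcal D(\hat x-x)\|\le C_\vartheta\big(E_s(x)+L\eta\big).$$

**Proof.** Put $K=16L^2/(1-2\vartheta)^2$ and $\mathcal T=\{\mathcal Du:\|\mathcal Du\|=1,\ \|u\|_1\le\sqrt K\}$. This set lies in $\sqrt{2K}$ times the convex hull of $4N$ unit vectors. By [1, Proposition 1], the convex hull of $n$ unit vectors, cut by the centered ball of radius $r\le1$, has Gaussian width at most $4\sqrt{\max(1,\log(4enr^2))}$. So the width $w$ of $\mathcal T$ is at most $\sqrt m/10$ if $C_\vartheta$ is large.

Gordon's theorem [7, Theorem 9.21] states that a real standard Gaussian matrix $Z$ with $m$ rows satisfies $\inf_{\mathcal T}\|Zf\|_2\ge m/\sqrt{m+1}-w-t$ with probability at least $1-e^{-t^2/2}$. Apply it to $Z=\sqrt{2m}\operatorname{Re}\Phi$ with $t=\sqrt m/10$. We get $\|\Phi f\|_2\ge1/2$ on $\mathcal T$, and hence
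$$\|\mathcal Du\|\le2\|\Phi\mathcal Du\|_2+K^{-1/2}\|u\|_1\quad\text{for all }u.$$
Take $u=\hat x-x$, and let $S$ index the $s$ largest entries of $x$. Minimality of $\hat x$ and (2.7) give
$$\|u\|_1\le2\|u_S\|_1+2E_s(x)\le(\vartheta+\tfrac12)\|u\|_1+8L\eta+2E_s(x).$$
The last two displays prove the lemma. □

**Lemma 2.4.** *Let $x$ be finitely supported on $\Lambda$, let $|S|\le s$, and suppose that $\delta=\|x_S\|_1-\|x_{S^c}\|_1>0$.*

(i) *We have $\displaystyle\liminf_{N\to\infty}\frac{m(N,s)}{\log N}\ge\frac{\delta^2}{101\,\|\mathcal Dx\|^2}$.*

(ii) *Let the finite set $A\subset\Lambda$ contain the support of $x$ and a set $F$ of $n$ points on which $\|\mathcal Du\|\ge\sigma\|u\|_2$. Then*
$$m(A,s)\ge n-\Big(\frac{3n\|\mathcal Dx\|}{\sigma\delta}\Big)^2.$$

**Proof.** Suppose that $\Phi\mathcal Du=\Phi\mathcal Dx$ and $\|u\|_1<\delta$. Then $u-x_{S^c}$ has the same measurements as $x_S$ and a smaller $\ell^1$ norm, so BP fails on $x_S$. In both parts we find such a $u$.

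(i) Let $N$ be large, and put $m=\lfloor\delta^2\log N/(101\|\mathcal Dx\|^2)\rfloor$ and $n=\lfloor N^{1/10}\rfloor$. By (2.3), a greedy choice gives $b_1,\dots,b_n$ among $a_1,\dots,a_N$ with pairwise $\kappa<N^{-4/5}$. Their Gram matrix is within $n^{-3}$ of the identity. Polar decomposition gives orthonormal vectors $e_j$ with $\|d_{b_j}-e_j\|\le n^{-3}$.

The vectors $\zeta_j=\sqrt m\,\Phi e_j$ are independent standard Gaussian vectors. With probability tending to one,
$$\max_j\|\zeta_j\|_2\le n,\qquad \max_j\|\sqrt m\,\Phi d_{b_j}-\zeta_j\|_2\le1,\qquad \|\Phi\mathcal Dx\|_2\le2\|\mathcal Dx\|.$$
For a fixed unit vector $\omega\in\mathbb C^m$, the probability that $\max_j|\langle\zeta_j,\omega\rangle|^2<\frac12\log n$ is $(1-n^{-1/2})^n\le e^{-\sqrt n}$. The unit sphere has a $1/n$-net with at most $(3n)^{2m}=e^{O(\log^2n)}$ points. Thus, with probability tending to one, every unit vector $\omega$ satisfies
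$$\max_j|\langle\Phi d_{b_j},\omega\rangle|\ge\frac{\sqrt{(\log n)/2}-2}{\sqrt m}\ge\frac15\sqrt{\frac{\log N}{m}}.$$
By duality there is $u$ with $\Phi\mathcal Du=\Phi\mathcal Dx$ and $\|u\|_1\le10\sqrt{m/\log N}\,\|\mathcal Dx\|<\delta$.

(ii) Let $m<n$, and let $Y$ be the span of the atoms in $F$. Write $\mathcal Dx=f_1+f_2$ with $f_1\in Y$ and $f_2\perp Y$. The matrix $Z=\sqrt m\,\Phi|_Y$ is independent of $\Phi f_2$, and the complex inverse Wishart formula gives $\mathbb E(ZZ^*)^{-1}=I/(n-m)$. So the least-norm $f_3\in Y$ with $\Phi f_3=\Phi f_2$ has $\mathbb E\|f_3\|^2=m\|f_2\|^2/(n-m)$.

Write $f_1+f_3=\mathcal Du$ with $u$ supported on $F$. By Markov's inequality, with probability at least $3/4$,
$$\|u\|_1\le\frac{\sqrt n}{\sigma}\|f_1+f_3\|\le\frac{3n\|\mathcal Dx\|}{\sigma\sqrt{n-m}}.$$
This is less than $\delta$ whenever $m$ is below the stated bound. □

## 3. Asymptotic Number of Rows

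**Theorem 3.1.** *Let $\Lambda$ be separated with $\tau<1/2$. Then*
$$m(N,s)\asymp s\log(eN/s),\qquad 2\le s\le N.$$
*If $1\le s\le N$ and $m\ge Cs\log(eN/s)$, then with probability at least $1-e^{-m/200}$ all minimizers described in Lemma 2.3 satisfy*
$$\|\hat x-x\|_1+\sqrt s\,\|\mathcal D\hat x-\mathcal Dx\|\le C\big(E_s(x)+\sqrt s\,\eta\big).\tag{3.1}$$

**Proof.** Fix $q>2$ with $\tau<1/2-1/q$, and let $q'$ be the conjugate exponent. For finitely supported $x$, put $f=\mathcal Dx$ and $H=y_z^{3/2}|(zf)'|$. Since $(zd_a)'=\sqrt{y_a}(1-\bar az)^{-2}$, estimate (2.1) gives $\|H\|_{L^1(\nu)}\le4\|x\|_1$. Also
$$\|H\|_{L^2(\nu)}^2=\sum_n\frac{n+1}{n+2}|\hat f(n)|^2\le\|f\|^2.$$

Given $w\in\ell^q$, take $p$ from Lemma 2.2(i). It is $O(y_z^{-1/2})$, hence integrable, and the Bergman reproducing formula gives
$$\Big|\sum_a\bar x_aw_a\Big|=\Big|\frac1\pi\int_{\mathbb D}p\,\overline{(zf)'}\,dA\Big|\le C\|w\|_q\|H\|_{L^{q'}(\nu)}.$$
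Take the supremum over $w$, and bound the $L^{q'}$ norm by the $L^1$ and $L^2$ norms. We obtain
$$\|x\|_{q'}\le C\|x\|_1^{1-2/q}\|\mathcal Dx\|^{2/q}.$$
For $|S|\le s$, the inequalities of Hölder and Young now give
$$\|x_S\|_1\le s^{1/q}\|x\|_{q'}\le C\|x\|_1^{1-2/q}\big(\sqrt s\,\|\mathcal Dx\|\big)^{2/q}\le\tfrac14\|x\|_1+C\sqrt s\,\|\mathcal Dx\|.\tag{3.2}$$
Lemma 2.3 proves (3.1) and the upper bound. The lower bound holds for every matrix with which BP recovers all $s$-sparse vectors, $s\ge2$. It follows from [7, Theorem 10.11] and the trivial bound $m\ge s$. □

**Remark 3.1.** Estimate (3.1) extends to the sampled kernels used in [15]. Sample $d_a$ at the $M$-th roots of unity and normalize. The unitary discrete Fourier transform identifies this vector, up to a unimodular factor, with the normalized Taylor section of $d_a$ of length $M$. That section is within $\sqrt2|a|^M$ of $d_a$. So (3.2) survives, with $1/3$ in place of $1/4$, once $\max_{j\le N}|a_j|^M\le c/\sqrt s$.

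For the converse, call $\Gamma$ a *limit* of $\Lambda$ if its counting measure is a vague limit in $\mathbb D$ of the counting measures of copies of $\Lambda$. The next theorem has no loss in the exponent, which is what allows us to treat $\tau=1/2$.

**Theorem 3.2.** *Let $\Lambda$ be separated with $\tau>0$. There are a limit $\Gamma$ of $\Lambda$ and a nonzero sequence $(x_b)_{b\in\Gamma}$ such that*
$$|x_b|\le Cy_b^{1/2+\tau},\qquad \sum_{b\in\Gamma}x_bd_b=0\quad\text{in }H^2.\tag{3.3}$$

**Proof.** The function $\Theta(T)=V(T)-2\tau\log T$ is locally bounded, and it is bounded below by Lemma 2.1. There are $T_k\to\infty$ with $\Theta\le\Theta(T_k)+C$ on $[1,T_k]$. Indeed, if $\Theta$ is bounded, any sequence will do. Otherwise choose $T_k\le k$ with $\Theta(T_k)\ge\sup_{[1,k]}\Theta-1$.

Fix a large $k$ and write $T=T_k$. No constant below depends on $k$. We have
$$V(T/t)\le V(T)-2\tau\log t+C,\qquad 1\le t\le T.$$
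Choose a copy $\Gamma_k$ with $v_T(0)\ge V(T)-1$. The two inequalities in (2.6) yield
$$v_T(z)\le V(T)+2\tau\log y_z+C_1\qquad(y_z\ge1/T)\tag{3.4}$$
and $v_t(0)\ge2\tau\log t-C$ for $1\le t\le T$. Since $\tau>0$, there is a constant $t_0$ such that $\Gamma_k$ contains a point $b_k$ with $y_{b_k}\ge1/t_0$.

By (3.4), the subharmonic function $V(T)+C_1-v_T$ is nonnegative on the disk $y_z\ge1/(2t_0)$. By (2.6), its mean on the boundary of that disk is at most $V(2t_0)+C$. Majorizing it by its Poisson integral gives
$$v_T(b_k)\ge V(T)-C.\tag{3.5}$$

Let $B$ be the finite Blaschke product whose zeros are the points of $\Gamma_k$ with $y_b\ge1/T$. At these zeros put
$$x^{(k)}_b=\frac{e^{-V(T)/2}}{\sqrt{y_b}\ \overline{B'(b)}},$$
and put $x_b^{(k)}=0$ elsewhere. By (2.4), $y_b|B'(b)|\asymp e^{-v_T(b)/2}$. Thus (3.4) and (3.5) give
$$|x_b^{(k)}|\le Cy_b^{1/2+\tau},\qquad |x_{b_k}^{(k)}|\ge c.$$
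For every polynomial $p$, the residue theorem gives
$$\langle p,\mathcal Dx^{(k)}\rangle=\frac{e^{-V(T)/2}}{2\pi i}\oint_{|z|=1}\frac pB\,dz.$$
Hence $\|\mathcal Dx^{(k)}\|\le e^{-V(T_k)/2}\to0$.

By uniform separation, we may pass to a subsequence along which the sets $\Gamma_k$ and their coefficients converge on compact subsets of $\mathbb D$. The limit $x$ is nonzero, because the points $b_k$ stay in a compact set. By (2.5), any subsum of $\mathcal Dx^{(k)}$ or of $\mathcal Dx$ taken from levels above $J$ has norm at most
$$C\sum_{j>J}2^{j/2}\,2^{-j(1/2+\tau)}\le C2^{-\tau J}.\tag{3.6}$$
So the limiting series converges unconditionally, and its sum is $\lim\mathcal Dx^{(k)}=0$. □

Let $x^{[J]}$ be the restriction of this sequence to levels $0,\dots,J$. Let $w_j$ be its $\ell^1$ norm on level $j$, and put $W_J=w_0+\dots+w_J$. Then $W_J\ge c$ for large $J$, and (3.3) and (3.6) give
$$\#\operatorname{supp}x^{[J]}\le C2^J,\qquad w_j\le C2^{(1/2-\tau)j},\qquad \|\mathcal Dx^{[J]}\|\le C2^{-\tau J}.\tag{3.7}$$
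Every finite subset of $\Gamma$ is a limit of subsets of copies of $\Lambda$. Hence there is a vector on $\Lambda$ itself whose entries have the same moduli as those of $x^{[J]}$, and whose image under $\mathcal D$ has norm at most $2\|\mathcal Dx^{[J]}\|$. We may therefore treat each $x^{[J]}$ as a vector on $\Lambda$.

**Theorem 3.3.** *Let $\Lambda$ be separated.*

(i) *If $\tau=1/2$ and $\varepsilon>0$, then for infinitely many $s$,*
$$\liminf_{N\to\infty}\frac{m(N,s)}{\log N}>s^{2-\varepsilon}.$$

(ii) *If $\tau>1/2$, there is $s_0$ such that $m(N,s_0)/\log N\to\infty$. Moreover, there are finite sets $A_J\subset\Lambda$ with $|A_J|\to\infty$ and $m(A_J,s_0)/|A_J|\to1$.*

*Consequently, $m(N,s)=O(s\log(eN/s))$ uniformly in $1\le s\le N$ if and only if $\tau<1/2$.*

**Proof.** (i) Choose $\max(1,2-\varepsilon)<\alpha<\alpha'<2$. We claim that $W_{\lfloor\alpha J\rfloor}\le\alpha'W_J$ for infinitely many $J$. Otherwise, iteration from a large $J$ gives indices $J_k\le\alpha^kJ$ with $W_{J_k}\ge(\alpha')^kW_J$. This contradicts the bound $W_{J_k}\le C(J_k+1)$ from (3.7).

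For such a $J$, apply Lemma 2.4(i) to $x^{[\lfloor\alpha J\rfloor]}$, with $S$ the part of its support in levels $0,\dots,J$. Here $s=\lceil C2^J\rceil$, and
$$\delta=2W_J-W_{\lfloor\alpha J\rfloor}\ge(2-\alpha')W_J.$$
By (3.7), the lower limit is at least $c_\varepsilon2^{\alpha J}$. This exceeds $s^{2-\varepsilon}$ when $J$ is large.

(ii) Now $W_\infty<\infty$. Fix $J_1$ with $W_{J_1}\ge\frac34W_\infty$. Let $S$ be the part of the support in levels $0,\dots,J_1$, and put $s_0=|S|$. For every $J\ge J_1$, the vector $x^{[J]}$ has $\delta\ge W_\infty/2$. Since $\|\mathcal Dx^{[J]}\|\to0$, Lemma 2.4(i) proves the first assertion.

By (2.3), $\Lambda$ contains arbitrarily large sets whose Gram matrices are arbitrarily close to the identity. Take such a set $F$ with $\sigma\ge1/2$ and $n=\lceil2^{(1/2+\tau)J}\rceil$ points. Let $A_J=F\cup\operatorname{supp}x^{[J]}$, so that $|A_J|=(1+o(1))n$. Lemma 2.4(ii) gives
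$$m(A_J,s_0)\ge n-Cn^22^{-2\tau J}=(1-o(1))n.\qquad\square$$

The singular values that locate the threshold are the least ones of the sparse subfamilies. Put
$$\sigma(s)=\inf\{\|\mathcal Dx\|:\ x\text{ is $s$-sparse on }\Lambda,\ \|x\|_2=1\}.$$

**Theorem 3.4.** *Let $\Lambda$ be separated. For every $\varepsilon>0$,*
$$c_\varepsilon s^{-\tau-\varepsilon}\le\sigma(s)\le Cs^{-\tau},\qquad s\ge1.$$
*Furthermore, there is a constant $C$ such that*
$$\|x\|_1\le C\sqrt s\,\|\mathcal Dx\|\quad\text{for all $s$ and all $s$-sparse }x\tag{3.8}$$
*if and only if $\tau<1/2$.*

**Proof.** The upper bound for $\sigma(s)$ is trivial if $\tau=0$, and follows from (3.7) if $\tau>0$. If $|A|\le s$, then $\sum_{b\in A}\kappa(a,b)\le V(s)+1$. So (2.4) gives $\delta_A\ge ce^{-V(s)/2}$, and Lemma 2.2(ii) proves the lower bound.

For $\tau<1/2$, inequality (3.8) follows from (3.2). By (3.7) it fails if $\tau>1/2$, and also if $\tau=1/2$ and $W_J\to\infty$. In the remaining case, $\tau=1/2$ and $w_j\to0$. The $\ell^2$ norm of $x$ on level $j$ is then at most $(C2^{-j}w_j)^{1/2}=o(2^{-j/2})$. By (2.5) and (3.3), $\|\mathcal Dx^{[J]}\|=o(2^{-J/2})$, and (3.8) fails again. □

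**Remark 3.2.** The threshold for stable recovery does not depend on the algorithm. Suppose that the whole signal is observed with an error of norm at most $\eta=\|\mathcal Dx\|$. Then both $x$ and $-x$ are consistent with the observation $0$. For $\tau\ge1/2$, therefore, no method guarantees an $\ell^1$ error $O(\sqrt s\,\eta)$, even when the support is known. The same argument with two nearby kernels shows that separation is necessary for such a bound.

**Remark 3.3.** The restricted eigenvalue bound of [17] asks, for large $N$, for at least the order $\sigma(s)^{-2}s\log N\ge cs^{1+2\tau}\log N$ of rows. Theorem 3.1 removes the factor $s^{2\tau}$ throughout the range $0<\tau<1/2$.

## 4. Example: The Square-Root Lattices

Fix $0<\gamma<1$ and put $r_j=\gamma^{2^{-j}}$. Let
$$\Lambda_\gamma=\{b:\ b^{2^j}=\gamma\text{ for some }j\ge0\}=\{r_je^{2\pi ik/2^j}:\ j\ge0,\ 0\le k<2^j\},$$
enumerated by increasing modulus. We call its points of modulus $r_j$ *circle $j$*. The sequence is separated. It violates the Blaschke condition, so its kernels are complete in $H^2$.

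**Theorem 4.1.** *The density of $\Lambda_\gamma$ is $\tau=\log_2(1/\gamma)$.*

(i) *If $\gamma>1/\sqrt2$, then $m(N,s)\asymp s\log(eN/s)$ for $2\le s\le N$.*

(ii) *If $\gamma=1/\sqrt2$, then for every $s\ge1$ and $\varepsilon>0$,*
$$\liminf_{N\to\infty}\frac{m(N,s)}{\log N}\ge cs^2,\qquad m(N,s)\le C_\varepsilon s^{2+\varepsilon}\log(eN)\quad(N\ge s).$$

(iii) *If $\gamma<1/\sqrt2$, there is $s_0$ such that $m(N,s_0)/N\to1$.*

The upper bound in (ii) needs a local form of the Hardy–Stein identity. Kulikov [11] obtained a stronger form of the resulting monotonicity from the hyperbolic isoperimetric inequality. Here we also need the integrand.

**Lemma 4.1.** *Let $h\not\equiv0$ be analytic in $\mathbb D$, and suppose that $U=y_z|h|$ tends to $0$ as $|z|\to1$. Then, for $\lambda>0$,*
$$g(\lambda):=\lambda\,\nu\{U>\lambda\}=\frac1\pi\int_{\{U>\lambda\}}\Big(\frac{y_z|h'|^2}{4|h|}+|h|\Big)dA.\tag{4.1}$$
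*In particular, $g$ is nonincreasing.*

**Proof.** The function $\phi=(U-\lambda)_+$ is Lipschitz, and its support is compact and avoids the zeros of $h$. There $\log|h|$ is harmonic, while $\Delta\log y_z=-4/y_z^2$. Integration by parts gives
$$\int\nabla\phi\cdot(\nabla\log|h|-\nabla\log y_z)\,dA=-4\int\frac{\phi}{y_z^2}\,dA.$$
On $\{U>\lambda\}$ we have $\nabla\phi=U(\nabla\log|h|+\nabla\log y_z)$. So the left side equals
$$\int_{\{U>\lambda\}}U\Big(\Big|\frac{h'}h\Big|^2-\frac{4|z|^2}{y_z^2}\Big)dA.$$
Rearranging gives (4.1). □

For bounded analytic $f$, take $h=f^2$. Since $\frac1\pi\int_{\mathbb D}(y_z|f'|^2+|f|^2)\,dA=\|f\|^2$, we get
$$\nu\{\sqrt{y_z}\,|f|>t\}\le\|f\|^2/t^2.\tag{4.2}$$

**Proof of Theorem 4.1.** *Step 1. The density.* We use a product of a type going back to Horowitz [10]:
$$G(z)=\prod_{j\ge0}\beta(z^{2^j}),\qquad \beta(w)=\frac{\gamma-w}{\gamma(1-\gamma w)}.$$
The function $\gamma\beta(z^{2^j})$ is the Blaschke product of circle $j$. Also
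$$\log|\gamma\beta(w)|=O(1-|w|)\ \ (|w|\ge\gamma^{3/4}),\qquad \log|\beta(w)|=O(|w|)\ \ (|w|\le\gamma^{3/2}).\tag{4.3}$$

Fix $z$, and use $\kappa\le2\log(1/\rho)$ together with (4.3). The circles with $|z|^{2^j}\ge\gamma^{3/4}$ contribute $O(1)$ in total to $\sum_b\kappa(z,b)$. At most one circle lies between the two ranges in (4.3), and it contributes $O(1)$. Each remaining circle has $2^jy_z\ge c$ and contributes at most $2\log(1/\gamma)+O(|z|^{2^j})$. It contains a point with $\kappa(z,b)\ge1/T$ only if $2^jy_z\le CT$. Thus
$$V(T)\le2\log(1/\gamma)\log_2T+C.$$
The choice $z=0$ attains this up to a constant. Hence $\tau=\log_2(1/\gamma)$, and (i) follows from Theorem 3.1.

*Step 2. Estimates for $G$.* We have $|\beta(w)|\le\min(1/\gamma,\,1+C|w|)$, and $|\beta(z^{2^j})|\le\rho(z,b)/\gamma$ for $b$ on circle $j$. Therefore
$$|G(z)|\le Cy_z^{-\tau}\rho(z,b)\qquad(z\in\mathbb D,\ b\in\Lambda_\gamma).\tag{4.4}$$
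By (4.3), $|G|\asymp2^{\tau J}$ on the curve $|z|^{2^J}=\gamma^{3/4}$, which separates circles $J$ and $J+1$.

Put $\omega_b=1/(\sqrt{y_b}\,|G'(b)|)$. For $b=r_je^{2\pi ik/2^j}$, differentiation of the product gives
$$\omega_b=c_\gamma\,2^{-j(1/2+\tau)}e^{O(2^{-j})}\prod_{l=1}^j\big|\gamma\beta(r_le^{2\pi ik/2^l})\big|^{-1}.\tag{4.5}$$
The $l$-th factor is $e^{O(2^{-l})}$ and is $2^l$-periodic in $k$.

*Step 3. The lower bounds.* Let $x_b=1/(\sqrt{y_b}\,\overline{G'(b)})$, and define $x^{[J]}$, $w_j$ and $W_J$ as in Sec. 3, with circles in place of levels. Integrating $p/G$ over the separating curve gives $\|\mathcal Dx^{[J]}\|\le C2^{-\tau J}$.

If $\tau=1/2$, then (4.5) gives $w_{j+1}=w_je^{O(2^{-j})}$. So $W_J=wJ+O(1)$ for some $w>0$. Choose a constant $J_0$ such that $2W_J-W_{2J-J_0}\ge1$ for all $J\ge J_0$. Apply Lemma 2.4(i) to $x^{[2J-J_0]}$, with $S$ the union of circles $0,\dots,J$. Since $|S|<2^{J+1}$, this proves the lower bound in (ii) for large $s$. For bounded $s$, apply the same lemma to a single atom.

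If $\tau>1/2$, then $W_\infty<\infty$. Choose $S$ and $s_0$ as in Theorem 3.3(ii). Given $N$, let $J$ be the last circle contained in $\{a_1,\dots,a_N\}$, so that $2^J\asymp N$. Fix an integer $L$, and let $F$ consist of those among the first $N$ points that lie beyond circle $J-L$. Then $|F|\ge(1-2^{1-L})N$. Since $F$ meets at most $L+1$ circles, (2.4) and Lemma 2.2(ii) give $\|\mathcal Du\|\ge c(L)\|u\|_2$ on $F$. By Lemma 2.4(ii),
$$m(N,s_0)\ge(1-2^{1-L})N-C(L)N^{2-2\tau}.$$
Letting $N\to\infty$ and then $L\to\infty$ proves (iii).

*Step 4. An analytic function attached to the coefficients.* From now on $\tau=1/2$. Let $x$ be any finitely supported vector with $\|x\|_1=1$. Put $f=\mathcal Dx$ and
$$h(z)=G(z)\sum_b\frac{\bar x_b\sqrt{y_b}}{z-b},\qquad U=y_z|h|.$$
Then $h$ satisfies the hypotheses of Lemma 4.1. At every lattice point, $|x_b|=\omega_b|h(b)|\asymp U(b)$. The identity
$$\frac1{z-b}=\frac{\bar z}{1-b\bar z}+\frac{y_z}{(z-b)(1-b\bar z)}$$
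and (4.4) give
$$U(z)\le C\sqrt{y_z}\,|f(z)|+C\sum_b|x_b|\frac{y_b^{1/2}y_z^{3/2}}{|1-\bar bz|^2}.$$
In particular $U\le C_2$ for some constant $C_2\ge1$. By (2.1) and (4.2),
$$I(\lambda):=\int(U-\lambda)_+\,d\nu=\int_\lambda^{\infty}g(t)\frac{dt}t\le C+\frac{C\|f\|^2}{\lambda}.\tag{4.6}$$

*Step 5. Comparison of $I(\lambda)$ with the coefficients.* Fix a small $\delta>0$ and an integer $L$ with $2^{-L}\le\delta$. Partition $\mathbb D$ into cells as follows. The central cell is $\{|z|<r_L\}$. For $j\ge L$, cut the annulus $r_j\le|z|<r_{j+1}$ into $2^{j-L}$ equal sectors, each containing $2^L$ consecutive lattice points. For such a sector $Q$,
$$\int_Qy_z\,d\nu=2^{L-j}(\log2)\,e^{O(2^{-j})}.$$
The periodicity in (4.5) therefore gives
$$\sum_{b\in Q}\omega_b=c_L(1+O(\delta))\int_Qy_z\,d\nu,\tag{4.7}$$
where $c_L\asymp1$ does not depend on $Q$.

All cells have hyperbolic diameter at most some $R=R(\delta)$. Their hyperbolic $2R$-neighborhoods $Q^*$ have overlap bounded in terms of $\delta$. On each $Q^*$, the function $y_z$ varies by at most a factor $K/2$, where $K=K(\delta)$.

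We need the following fact. There is $\eta=\eta(\delta)>0$ with this property: if $\psi$ is analytic on a hyperbolic disk of radius $2R$, equals $1$ at the center, and covers less than area $\eta$ of the annulus $1/2<|w|<2$, then $|\psi-1|\le\delta$ on the closed concentric disk of radius $R$.

To see this, move the center to $0$ and suppose that $\psi_n$ are counterexamples with covered areas tending to $0$. Eventually each $\psi_n$ omits two points of the annulus at distance at least $1$ from each other. Montel's theorem gives a locally uniform limit along a subsequence, and this limit is nonconstant. By Hurwitz's theorem, the images along the subsequence eventually contain a fixed disk about $1$, a contradiction.

Let $U_Q=U(z_Q)$ be the maximum of $U$ on $\overline Q$. Call $Q$ *active* if $U_Q>K\lambda$, and put
$$X(\lambda)=\sum_{Q\text{ active}}\ \sum_{b\in Q}|x_b|\le1.$$
We claim that
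$$|X(\lambda)-c_LI(\lambda)|\le C\delta+C_\delta\,g(\lambda).\tag{4.8}$$

For an active cell, let $\psi=h/h(z_Q)$. By the choice of $K$, we have $U>\lambda$ wherever $|\psi|>1/2$ in $Q^*$. Call the cell *flat* if $|\psi-1|\le\delta$ on $Q$. If it is not flat, the fact above gives
$$\int_{Q^*\cap\{U>\lambda\}}\frac{y_z|h'|^2}{|h|}\,dA\ge\frac{U_Q}K\int_{Q^*\cap\{1/2<|\psi|<2\}}|\psi'|^2\,dA\ge\frac{\eta\,U_Q}K.$$
By (4.1) and bounded overlap, the sum of $U_Q$ over these cells is at most $C_\delta g(\lambda)$. If the central cell is active and flat, the second term in (4.1) gives the same bound for it. All these exceptional cells thus contribute at most $C_\delta g(\lambda)$ to each of $X(\lambda)$ and $I(\lambda)$.

The inactive cells contribute nothing to $X(\lambda)$, and at most $K\lambda\,\nu\{U>\lambda\}=Kg(\lambda)$ to $I(\lambda)$. On each remaining cell we have $U>\lambda$, and flatness together with (4.7) gives
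$$c_L\int_QU\,d\nu=(1+O(\delta))\sum_{b\in Q}|x_b|.$$
Replacing $U$ by $U-\lambda$ on these cells changes the total integral by at most $g(\lambda)$. This proves (4.8).

*Step 6. Conclusion.* Fix $\varepsilon>0$, and suppose first that $\|f\|\le s^{-1-2\varepsilon}$. Put
$$\lambda_0=s^{-2-4\varepsilon},\qquad\lambda_1=s^{-2-3\varepsilon},\qquad\lambda_2=s^{-1-\varepsilon}.$$
By (4.6), $I(\lambda_0)\le C$. Since $g$ is nonincreasing and vanishes beyond $C_2$,
$$g(\lambda_2)\le g(\lambda_1)\le\frac{C}{\varepsilon\log s},\qquad I(\lambda_2)\le\frac{\log(C_2/\lambda_2)}{\log(C_2/\lambda_1)}\,I(\lambda_1).$$
Outside the cells that are active for $\lambda_2$ we have $|x_b|\le CK\lambda_2$. Apply (4.8) at $\lambda_2$ and at $\lambda_1$, and recall that $X(\lambda_1)\le1$. For $|S|\le s$ we obtain
$$\|x_S\|_1\le X(\lambda_2)+CKs\lambda_2\le\frac{1+\varepsilon}{2+3\varepsilon}+C\delta+o(1)$$
as $s\to\infty$, uniformly in $x$. The fraction is less than $1/2$. Choosing $\delta$ small and then $s_\varepsilon$ large, we get $\|x_S\|_1\le\vartheta<1/2$ for all $s\ge s_\varepsilon$.

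If instead $\|f\|>s^{-1-2\varepsilon}$, then $\|x_S\|_1\le1\le s^{1+2\varepsilon}\|f\|$. So (2.7) holds for every $s$, with $\max(s,s_\varepsilon)^{1+2\varepsilon}$ as the coefficient of $\|\mathcal Dx\|$. Lemma 2.3 gives $m(N,s)\le C_\varepsilon s^{2+4\varepsilon}\log(eN)$. Since $\varepsilon$ is arbitrary, (ii) follows. □

## 5. Time-Frequency Distribution

Let $P_a(t)=y_a/|1-\bar ae^{it}|^2$ be the Poisson kernel. The analytic signal $e^{it}d_a(e^{it})$ has squared amplitude $P_a$ and phase derivative $(1+P_a)/2>0$, so it is a mono-component. Thus $x$ gives a mono-component decomposition of $e^{it}\mathcal Dx(e^{it})$. The transient time-frequency distribution of [15], in its Dirac form, assigns to this decomposition the nonnegative measure
$$\mathcal P_x=\sum_a|x_a|^2\pi_a,\qquad d\pi_a=P_a(t)\,\delta\Big(\xi-\frac{1+P_a(t)}2\Big)\frac{dt\,d\xi}{2\pi}.$$

**Corollary 5.1.** *Let $\Lambda$ be separated with $\tau<1/2$, let $1\le s\le N$, and let $m\ge Cs\log(eN/s)$. With probability at least $1-e^{-m/200}$, all minimizers $\hat x$ in (3.1) satisfy*
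$$\|\mathcal P_{\hat x}-\mathcal P_x\|_{TV}\le\mathcal E\,(2\|x\|_\infty+\mathcal E),\qquad \mathcal E=C\big(E_s(x)+\sqrt s\,\eta\big).$$
*In particular, the distribution is recovered exactly when $x$ is $s$-sparse and $\eta=0$.*

**Proof.** Each $\pi_a$ is a probability measure, and
$$\big||\hat x_a|^2-|x_a|^2\big|\le|\hat x_a-x_a|\,\big(2|x_a|+|\hat x_a-x_a|\big).$$
Sum over $a$ and apply (3.1). □

**Remark 5.1.** In the exact case the parameters and the signal are both recovered. Hence so is the distribution that [15] builds from the Gram–Schmidt orthogonalization of the kernels, for any fixed ordering. Conversely, the measures $\pi_a$ are mutually singular, so $\mathcal P_x$ determines $\|x\|_1$. In every failure produced by Lemma 2.4, BP returns a vector of strictly smaller $\ell^1$ norm. The lower bounds of Theorem 3.3 and Theorem 4.1(ii), (iii) therefore also apply to the recovery of $\mathcal P_x$ by (1.1).

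## References

1. P. C. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, *Bernoulli* **25** (2019) 3016–3040; arXiv:1705.10696.
2. E. Candès and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.* **67** (2014) 906–956.
3. E. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory* **51** (2005) 4203–4215.
4. S. Chen, D. Donoho and M. Saunders, Atomic decomposition by basis pursuit, *SIAM J. Sci. Comput.* **20** (1998) 33–61.
5. D. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* **23** (1992) 1309–1331.
6. D. Donoho, Compressed sensing, *IEEE Trans. Inf. Theory* **52** (2006) 1289–1306.
7. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013).
8. J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981).
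9. H. Hedenmalm, B. Korenblum and K. Zhu, *Theory of Bergman Spaces* (Springer, 2000).
10. C. Horowitz, Zeros of functions in the Bergman spaces, *Duke Math. J.* **41** (1974) 693–710.
11. A. Kulikov, Functionals with extrema at reproducing kernels, *Geom. Funct. Anal.* **32** (2022) 938–949.
12. S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* **41** (1993) 3397–3415.
13. M. März, C. Boyer, J. Kahn and P. Weiss, Sampling rates for $\ell^1$-synthesis, *Found. Comput. Math.* **23** (2023) 2089–2150.
14. C. Poon, N. Keriven and G. Peyré, The geometry of off-the-grid compressed sensing, *Found. Comput. Math.* **23** (2023) 241–327.
15. T. Qian, S. Li and W. Mai, Sparse reconstruction of Hardy signal and applications to time-frequency distribution, *Int. J. Wavelets Multiresolut. Inf. Process.* **11** (2013) 1350031.
16. T. Qian and Y. Wang, Adaptive Fourier series: a variation of greedy algorithm, *Adv. Comput. Math.* **34** (2011) 279–293.
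17. G. Raskutti, M. Wainwright and B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, *J. Mach. Learn. Res.* **11** (2010) 2241–2259.
18. A. Schuster and K. Seip, Weak conditions for interpolation in holomorphic spaces, *Publ. Mat.* **44** (2000) 277–293.
19. K. Seip, Beurling type density theorems in the unit disk, *Invent. Math.* **113** (1993) 21–39.
20. P. Shah, B. Bhaskar, G. Tang and B. Recht, Linear system identification via atomic norm regularization, in *Proc. 51st IEEE Conf. Decision and Control* (2012); arXiv:1204.0590.
21. S. van de Geer and P. Bühlmann, On the conditions used to prove oracle results for the Lasso, *Electron. J. Stat.* **3** (2009) 1360–1392.
22. P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, *Found. Comput. Math.* **10** (2010) 1–13.
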